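\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}^\star}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\sigma_m}
\newcommand{\sd}{\sigma_d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Holding the Center of Mass in Distributed Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian alignment problem of Korman and Vacus, $n$ drifting agents try to stay together using noisy samples of their offset from the group average. A distributed algorithm keeps them exactly as close as a central controller could, but it adds to the mean squared displacement of their center of mass an overhead that is linear in time. We ask how much of this overhead remains if the mean squared offset of each agent may exceed its optimum by a fixed $\eps>0$ in every round. We prove that for every $n\ge2$ and every $\eps>0$, the overhead can be kept bounded forever, with no communication channel. We also determine its optimal size. For fixed $\eps$ and fixed noise levels, the smallest overhead that a distributed algorithm can guarantee during $T\le\infty$ rounds is
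\[
(1+o(1))\,\frac{\sm^2\sd^2}{\pi^2\eps n}\,\ln^2\min(n,T)\qquad\text{as }\min(n,T)\to\infty,
\]
where $\sm^2$ and $\sd^2$ are the variances of the measurement noise and of the drift. The lower bound allows arbitrary nonlinear rules, identities and shared randomness. The matching algorithm is deterministic and uses identities, and an anonymous variant is within a constant factor. For anonymous linear algorithms the same formula holds with $T$ in place of $\min(n,T)$. Such algorithms are therefore asymptotically optimal up to about $n$ rounds, and worse by an unbounded factor in the long run.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A group that has no external reference faces two tasks. Its members should agree, and the value on which they agree should not wander. A flock should stay aligned and also keep its heading. An ensemble of clocks should stay synchronized and also keep good time. Being in a group helps with the second task, since independent errors partly cancel in the average. However, the corrections that keep the group together rely on noisy measurements, and they pass this noise on to the average.

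Korman and Vacus \cite{KV} exhibited this tension in a simple model, in which each agent repeatedly samples its offset from the average of the others. They proved that communication does not help with the first task: a weighted-average algorithm $\W$, in which each agent uses only its own sample, is as cohesive as any centralized algorithm. Communication does help with the second task. A central controller can be optimally cohesive using moves that sum to zero, and they showed that a distributed algorithm cannot. Under $\W$, the moves of the agents add a random walk to the center of mass.

This separation concerns exact optimality, and it does not say how large the loss has to be. We study the following questions.
\begin{itemize}
\item If the agents give up an arbitrarily small amount of cohesion, must their measurement errors still accumulate in the center of mass?
\item What is the best trade-off between cohesion and drift?
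\item Do linear rules, which suffice for cohesion alone, attain this trade-off?
\end{itemize}

\subsection{The problem}

We use the model of \cite{KV}. Fix $\sigma_0,\sm,\sd>0$. There are $n\ge2$ agents, and we put $\kappa=n/(n-1)$. The average of the coordinates of $x\in\bbR^n$ is denoted by $\mean{x}$. Agent $i$ has position $\theta_i(t)\in\bbR$ in round $t$, with $\theta_i(0)\sim\calN(0,\sigma_0^2)$. Its \emph{stretch} is
\[
\tb_i(t)=\tfrac1{n-1}\sum_{j\ne i}\theta_j(t)-\theta_i(t)=\kappa\big(\mean{\theta(t)}-\theta_i(t)\big).
\]
In round $t$ the agent observes $Y_i(t)$, chooses a move $d\theta_i(t)$, and then drifts:
\[
Y_i(t)=\tb_i(t)+N_{m,i}(t),\qquad \theta_i(t+1)=\theta_i(t)+d\theta_i(t)+N_{d,i}(t).
\]
Here $N_{m,i}(t)\sim\calN(0,\sm^2)$ and $N_{d,i}(t)\sim\calN(0,\sd^2)$. All noises and initial positions are independent. Agents never observe positions.

\begin{definition}[Distributed algorithms]
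In a \emph{distributed} algorithm, $d\theta_i(t)$ is a measurable function of $Y_i(0),\dots,Y_i(t)$ and of a shared random seed, which is independent of the noises and initial positions. The function may depend on $i$, $t$ and all parameters of the problem. The algorithm is \emph{anonymous} if the function does not depend on $i$. It is \emph{anonymous linear} if $d\theta_i(t)=\sum_{s\le t}k_{t,s}Y_i(s)$ for deterministic coefficients $k_{t,s}$.
\end{definition}

Let $\alpha_0=\kappa\sigma_0^2$, and let
\[
\alpha_{t+1}=\frac{\sm^2\alpha_t}{\kappa\alpha_t+\sm^2}+\kappa\sd^2,\qquad \rho_t=\frac{\alpha_t}{\kappa\alpha_t+\sm^2}.
\]
Algorithm $\W$ sets $d\theta_i(t)=\rho_tY_i(t)$. It achieves $\E\,\tb_i(t)^2=\alpha_t$, which is the minimum even among centralized algorithms \cite{KV}.

\begin{definition}[Near-optimality]
An algorithm is \emph{$\eps$-optimal} if $\E\,\tb_i(t)^2\le\alpha_t+\eps$ for every agent $i$ and every round $t$.
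\end{definition}

The cost used in \cite{KV} is $\E|\tb_i(t)|$. For a distributed algorithm, being $0$-optimal is the same as being optimal for that cost, and being $\eps$-optimal implies that the cost is within a factor $1+\eps/(2\alpha_t)$ of its minimum (Section~\ref{sec:rephrase}).

The \emph{relative drift} is $R_t=\sum_{s<t}\mean{d\theta(s)}$. The measurements depend on the drifts only through the differences $N_{d,i}(s)-\mean{N_d(s)}$, which are independent of the averages $\mean{N_d(s)}$. Hence, as observed in \cite{KV},
\begin{equation}\label{eq:com}
\E\big(\mean{\theta(t)}-\mean{\theta(0)}\big)^2=\frac{t\sd^2}{n}+\E R_t^2 .
\end{equation}
The centralized algorithm Meet-at-the-center of \cite{KV} is $0$-optimal and has $R_t=0$. Thus the last term in Eq.~\eqref{eq:com} measures what the agents lose by not sharing their measurements.

\begin{definition}[Overhead]
The \emph{overhead} of an algorithm in round $t$ is $\E R_t^2$. For $T\in\mathbb N\cup\{\infty\}$, let
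\[
\Gamma(n,T,\eps)=\inf\ \sup_{t\le T}\ \E R_t^2,
\]
where the infimum is over $\eps$-optimal distributed algorithms. Let $\Gamma^{\rm lin}(n,T,\eps)$ be the same infimum over $\eps$-optimal anonymous linear algorithms.
\end{definition}

\subsection{Our results}

The parameters $\sigma_0,\sm,\sd$ are fixed throughout. We begin with a quantitative form of the separation in \cite{KV}: with no slack, the linear overhead of $\W$ cannot be reduced at all.

\begin{theorem}\label{thm:exact}
Every $0$-optimal distributed algorithm satisfies $\E R_t^2\ge\frac{\sm^2}{n}\sum_{s<t}\rho_s^2$ for all $t$, with equality for $\W$.
\end{theorem}

\noindent{\bf Linear algorithms.}
Any positive slack lets the agents use their memory to do far better. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:linear} are in Section~\ref{sec:warm}.

\begin{theorem}\label{thm:linear}
Fix $\eps>0$. As $T\to\infty$, uniformly in $n\ge2$,
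\[
\Gamma^{\rm lin}(n,T,\eps)=(1+o(1))\,\frac{n-1}{n}\cdot\frac{\sm^2\sd^2}{\pi^2\eps n}\,\ln^2T .
\]
In particular, every $\eps$-optimal anonymous linear algorithm has unbounded overhead.
\end{theorem}

\noindent{\bf General algorithms.}
Nonlinear rules can stop the accumulation of measurement errors altogether.

\begin{theorem}\label{thm:bounded}
For every $\eps>0$ there is a constant $C$ such that, for every $n\ge2$, some deterministic, anonymous, $\eps$-optimal distributed algorithm satisfies $\E R_t^2\le C(\ln^2n)/n$ for all $t$.
\end{theorem}

The center of mass then stays, at all times, within bounded mean square distance of the random walk that it would follow under Meet-at-the-center. Our main result identifies the optimal overhead, including the leading constant.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. As $\min(n,T)\to\infty$, with $T=\infty$ allowed,
\[
\Gamma(n,T,\eps)=(1+o(1))\,\frac{\sm^2\sd^2}{\pi^2\eps n}\,\ln^2\min(n,T).
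\]
The upper bound is attained by a deterministic algorithm, which is anonymous linear when $T\le n$, and uses the identities of the agents when $T>n$.
\end{theorem}

Theorems~\ref{thm:bounded} and~\ref{thm:main} are proved in Section~\ref{sec:general}.

\medskip
\noindent{\bf Intuition: two agents.}
The following explanations are informal. The stretches of two agents cancel, so $Y_1(t)+Y_2(t)$ is pure noise. Let $E_i(t)=\sum_{s<t}\rho_sY_i(s)$. The relative drift of $\W$ is $(E_1+E_2)/2$, and the agents could undo it if they knew this sum. An agent can show a number to its partner by oscillating with a proportional amplitude. But $E_i$ grows like $\sqrt t$, so showing it to a fixed accuracy becomes ever more expensive.

Suppose, however, that the agents already know the sum up to an error much smaller than some $M$. Then it suffices to show $E_1$ and $E_2$ modulo $M$, at a cost that does not grow with time. Occasionally they will be wrong by a multiple of $M$. To repair such mistakes they also use the moduli $2M,4M,\dots$, less and less often.

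\medskip
\noindent{\bf Intuition: many agents.}
A linear rule that spends slack $\eps_k$ on the time scale $2^k$ leaves an overhead of order $1/(n\eps_k)$ on that scale. Dividing $\eps$ among $\log T$ scales gives the order $\ln^2T/(\eps n)$.

The time at which modular arithmetic starts to help is determined by how fast one agent can be heard. A unit move changes the stretch of every other agent by about $1/n$, so a single observer needs about $n^2$ rounds to detect it. Pooling all observers would reduce this to about $n$ rounds. Our lower bound rests on the fact that nothing is faster than pooling. Our algorithm nearly attains this speed by letting all agents amplify and repeat what they have heard, so that the group average does the pooling.

\subsection{Related works}

The model, Algorithm $\W$, its overhead, and the impossibility of being both optimal and drift-optimal are due to Korman and Vacus \cite{KV}. We are not aware of an earlier bound on the overhead of nearly optimal algorithms in this model, other than the linear one given by $\W$.

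It is well known that noise makes the average of a linear consensus iteration perform a random walk \cite{XBK}. Studies of network coherence, including those that allow controllers with memory, typically discard this mode and measure only deviations from the average \cite{BJMP,JO,TMSB}. Several averaging algorithms do prevent the random walk, by means of decreasing steps or leakage towards the initial data \cite{PBS,RW}, feedback compensation \cite{WE}, or error-correcting codes \cite{CCFG}. There, a node knows its own value and exchanges messages over a channel. Here, an agent sees neither its position nor its drift, and every signal is a move that counts towards both the stretch and the overhead.

That nonlinear signaling through actions can beat linear control goes back to Witsenhausen \cite{Wit}. Unbounded gaps for two controllers appear in \cite{MS,PS}, and a recent leader--follower scheme appears in \cite{CG}. Our algorithm borrows several ideas from communication theory. Modular arithmetic is used to compute sums over a shared channel in \cite{NG}, and to save power when the receiver has a rough estimate in \cite{BS}. The need to keep repairing old errors when tracking an unstable process is the subject of \cite{SM}. Decoding a number from its residues at dyadic scales is familiar from phase estimation \cite{Kit}.

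The quantity $\pi^{-2}\ln^2T$ also governs factorizations of the prefix-sum matrix, which are used for differentially private counting \cite{FHU,HUU}. We take two tools from that literature: the series $(1-x)^{-1/2}$ for the upper bound, and singular values for the lower bound. In Theorem~\ref{thm:linear}, the two factors become the responses of the stretch and of the drift to noise. Theorem~\ref{thm:main} needs further arguments, since a nonlinear algorithm yields no factorization, and indeed beats the factorization bound in the long run.

\section{Warm-up proofs}\label{sec:warm}

We write $|x|$ for the Euclidean norm, $|M|_F$ for the Frobenius norm, and $\|X\|=(\E|X|^2)^{1/2}$. Let $\one$ be the all-ones vector and $P=I-\one\one^\top/n$, so that $\tb=-\kappa P\theta$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma_0,\sm,\sd,\eps$ and on a parameter $\eps'$ introduced below. All $o(1)$ terms are uniform in $n$ and in the algorithm. Claims~\ref{cl:innov}--\ref{cl:K} are elementary, and are proved in Appendix~\ref{app}.

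\subsection{Rephrasing the problem as a signaling problem}\label{sec:rephrase}

We compare a given algorithm with $\W$, run on the same noises and initial positions. Let $\tb^\star(t)$ and $Y^\star(t)$ be the vectors of stretches and measurements under $\W$, and define
\[
z(t)=\rho_tY^\star(t),\qquad \zeta(t)=Pz(t),\qquad \Psi_t=\sum_{s<t}\mean{z(s)},\qquad a_t=\rho_t\sqrt{\kappa\alpha_t+\sm^2},\qquad b_t=\rho_t\sm .
\]
None of these depends on the given algorithm. Part (a) of the next claim restates the Kalman filter computation of \cite{KV}.

\begin{claim}\label{cl:innov}
(a) The vectors $z(t)$ are independent centered Gaussians, with covariance $\Sigma_t=a_t^2P+b_t^2(I-P)$. The vector $\tb^\star(t)$ is independent of $(z(s))_{s<t}$, and $\tb_i^\star(t)\sim\calN(0,\alpha_t)$.

(b) We have $\rho_t,a_t,b_t\in[c,C]$. The limit $\rho=\lim_t\rho_t$ exists, and $|\rho_t-\rho|+|a_t-\sd|+|b_t-\rho\sm|\le Ce^{-ct}$.
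\end{claim}

In particular, the processes $\zeta$ and $\mean z$ are independent, with $\|\zeta_i(t)\|^2=a_t^2/\kappa$ and $\|\mean{z(t)}\|^2=b_t^2/n$.

Given a distributed algorithm, let $U(0)=0$ and
\begin{equation}\label{eq:U}
U(t+1)=(1-\kappa\rho_t)U(t)+\kappa\big(d\theta(t)-\rho_tY(t)\big),\qquad u(t)=\rho_tU(t),\qquad v(t)=\rho_tY(t)+u(t).
\end{equation}
We think of $u_i$ as what Agent $i$ sends, and of $v_i$ as what it hears.

\begin{lemma}\label{lem:reduce}
Distributed algorithms correspond exactly to rules that set $u_i(0)=0$ and give $u_i(t)$ as a measurable function of $(v_i(s))_{s<t}$ and the seed. Moreover, $\tb(t)=\tb^\star(t)-PU(t)$, and
\begin{align}
v(t)&=z(t)+\mean{u(t)}\one,\label{eq:channel}\\
\E\,\tb_i(t)^2&=\alpha_t+\rho_t^{-2}\,\|u_i(t)-\mean{u(t)}\|^2,\label{eq:excess}\\
R_t&=H_t+\frac{\mean{u(t)}}{\kappa\rho_t},\qquad\text{where } H_t=\sum_{s<t}\mean{v(s)}.\label{eq:R}
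\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:U}, $u_i(t)$ is a function of $(Y_i(s))_{s<t}$ and the seed. Since $Y_i(s)=(v_i(s)-u_i(s))/\rho_s$, induction shows that it is a function of $(v_i(s))_{s<t}$ and the seed. The recursion for $U$ can be rewritten as
\begin{equation}\label{eq:move}
d\theta(t)=v(t)+\big(U(t+1)-U(t)\big)/\kappa .
\end{equation}
Conversely, given a rule, an agent that has observed $Y_i(t)$ can compute $v_i(t)$, then $u_i(t+1)$, and then move according to Eq.~\eqref{eq:move}. Averaging Eq.~\eqref{eq:move} over agents and summing over rounds gives Eq.~\eqref{eq:R}.

The identity $\tb=\tb^\star-PU$ holds in round $0$. If it holds in round $t$, then $Y(t)=Y^\star(t)-PU(t)$, which gives Eq.~\eqref{eq:channel}. It also gives
\[
\tb(t+1)-\tb^\star(t+1)=-PU(t)-\kappa P\big(d\theta(t)-\rho_tY(t)-\rho_tPU(t)\big)=-PU(t+1).
\]
Finally, by Eq.~\eqref{eq:channel} and induction, $U(t)$ is a function of $(z(s))_{s<t}$ and the seed. It is therefore independent of $\tb^\star(t)$, and Eq.~\eqref{eq:excess} follows.
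\end{proof}

The even function $x\mapsto\E|\tb_i^\star(t)-x|$ has second derivative in $(0,\sqrt{2/(\pi\alpha_t)}\,]$. So it is uniquely minimized at $0$, and it is at most $\sqrt{2\alpha_t/\pi}\,(1+x^2/(2\alpha_t))$. Conditioning on $U(t)$ now justifies our earlier remarks on the cost used in \cite{KV}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Eq.~\eqref{eq:excess}, all coordinates of $u(t)$ are almost surely equal. Condition on the seed. By Eq.~\eqref{eq:channel}, $(v(s))_{s<t}$ has a positive density on $\bbR^{nt}$. Thus $u_1(t)$ and $u_2(t)$ are functions of disjoint sets of variables that agree Lebesgue-almost everywhere. By Fubini's theorem, they are almost everywhere constant. It follows that $R_t-\Psi_t$ is a function of the seed alone, so $\E R_t^2\ge\E\Psi_t^2=\frac1n\sum_{s<t}b_s^2$. Under $\W$ we have $u=0$ and $R_t=\Psi_t$.
\end{proof}

\subsection{A filter with long memory}\label{sec:filter}

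A power series $f(x)=\sum_kf_kx^k$ acts on a sequence $y$ by $(fy)(t)=\sum_{k=0}^tf_k\,y(t-k)$. We write $|f|_p$ for the $\ell^p$ norm of its coefficients. Fix $0<\eps'<\eps$. For a large integer $L$, let
\[
\eta^2=\frac{\pi\kappa\rho^2\eps'}{\sd^2\ln L},\qquad G(x)=1-\eta+\frac{\eta}{\sqrt{1-(1-1/L)x}},\qquad S=\frac1G,\qquad D(x)=\frac{S(x)-S(1)}{1-x}.
\]
Here and below, ``large'' refers to a threshold that does not depend on $n$. In particular, we assume $\eta\le1/2$.

\begin{claim}\label{cl:filter}
(a) $G_0=1$, $\ |1-G|_\infty\le\eta$, $\ |1-G|_2^2\le\eta^2(\ln L)/\pi$, $\ |G|_1=1/S(1)$, and $|(1-x)G|_1=2$.

(b) $S$ has operator norm at most $2$ on $\ell^2$, and $0<S(1)\le\min\{1,1/(\eta\sqrt L)\}$.

(c) $|D|_2^2\le(1+(\ln L)/\pi)/\eta^2$ and $|D|_\infty\le C/\eta$.
\end{claim}

All our algorithms have the form
\begin{equation}\label{eq:alg}
u_i=(1-G)v_i+Gw_i ,
\end{equation}
where the \emph{command} $w_i(t)$ is a function of $(v_i(s))_{s<t}$, and $w_i(0)=0$. This is a valid rule because $1-G$ has no constant term. Averaging Eq.~\eqref{eq:alg} and using Eq.~\eqref{eq:channel} gives $G\mean v=\mean z+G\mean w$. Therefore,
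\begin{equation}\label{eq:hear}
v_i=\mean w+\nu_i,\qquad\text{where }\nu_i=\zeta_i+S\mean z .
\end{equation}
Each agent hears the average command plus a Gaussian noise $\nu_i$ that does not depend on the commands.

\begin{lemma}\label{lem:filter}
Let $L$ be large, and let the agents follow Eq.~\eqref{eq:alg}.

(a) If $\|(Gw_i)(t)\|\le1/\sqrt{\ln L}$ for all $i$ and $t$, then the algorithm is $\eps$-optimal.

(b) For every $t$,
\[
\|R_t\|\le\frac{\sm\sd\ln L}{\pi\sqrt{\kappa\eps'n}}+C\sqrt{\frac{\ln L}{n}}+C\|\mean{w(t)}\|+\Big\|S(1)\Psi_t+\sum_{s<t}\mean{w(s)}\Big\| .
\]
\end{lemma}

\begin{proof}
(a) We have $u_i-\mean u=(1-G)\zeta_i+G(w_i-\mean w)$. The second term has norm at most $2/\sqrt{\ln L}$ in every round. For the first term,
\[
\rho_t^{-2}\|((1-G)\zeta_i)(t)\|^2=\frac1{\kappa\rho_t^2}\sum_{k=1}^tG_k^2a_{t-k}^2 .
\]
If $t\le\sqrt{\ln L}$, this is at most $C\eta^2t=o(1)$ as $L\to\infty$. Otherwise $\rho_t=\rho+o(1)$. Since $\sum_s|a_s^2-\sd^2|\le C$, the expression is then at most $(\sd^2\eta^2(\ln L)/\pi+C\eta^2)/(\kappa\rho_t^2)=\eps'+o(1)$. As $\eps'<\eps$, Eq.~\eqref{eq:excess} gives the result.

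(b) We have $R_0=0$. For $t\ge1$, Eqs.~\eqref{eq:channel}, \eqref{eq:R} and~\eqref{eq:hear}, with the identity $S/(1-x)=D+S(1)/(1-x)$, give
\[
R_t=(D\mean z)(t-1)+S(1)\Psi_t+\sum_{s<t}\mean{w(s)}+\frac{((S-1)\mean z)(t)+\mean{w(t)}}{\kappa\rho_t}.
\]
Here $\|((S-1)\mean z)(t)\|\le C/\sqrt n$. Since $\sum_s|b_s^2-\rho^2\sm^2|\le C$,
\[
n\|(D\mean z)(t-1)\|^2\le\rho^2\sm^2|D|_2^2+C|D|_\infty^2\le\frac{\sm^2\sd^2\ln^2L}{\pi^2\kappa\eps'}+C\ln L .\qedhere
\]
\end{proof}

\subsection{Anonymous linear algorithms}\label{sec:linear}

Both of our lower bounds examine a window of rounds $W=\{N,\dots,2N-1\}$, with $N\to\infty$, through the following matrix. Let $m=\lfloor N/\ln N\rfloor$.

\begin{claim}\label{cl:K}
There is a positive semidefinite $N\times N$ matrix $K$ of rank $m$ such that $\tr K=(1+o(1))N(\ln N)/\pi$, $\ |K|_F\le N$, and
\[
|K(x_1-x_0,\dots,x_N-x_{N-1})^\top|\le|x|\qquad\text{for all }x\in\bbR^{N+1}.
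\]
\end{claim}

We index $K$ by $W$. When $K$ is applied to a sequence, the sequence is first restricted to $W$.

\begin{lemma}\label{lem:Kv}
Suppose that a distributed algorithm has $\|R_t\|\le A/\sqrt n$ for all $t\le2N$. Then
\[
\|K\mean v\|\le(A+\sm)\sqrt{(N+1)/n}.
\]
\end{lemma}

\begin{proof}
Eqs.~\eqref{eq:channel} and~\eqref{eq:R} give $H_{t+1}=(1-\kappa\rho_t)H_t+\kappa\rho_tR_t+\mean{z(t)}$. We have $0<\kappa\rho_t<1$ and $\|\mean{z(t)}\|\le\kappa\rho_t\sm/\sqrt n$. By induction, $\|H_t\|\le(A+\sm)/\sqrt n$ for $t\le2N$. Now apply Claim~\ref{cl:K} to $x=(H_N,\dots,H_{2N})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For the upper bound, take $L=T$ and $w=0$ in Eq.~\eqref{eq:alg}. This algorithm is anonymous linear. For $t\le L$ we have $\|S(1)\Psi_t\|\le C/(\eta\sqrt n)\le C\sqrt{(\ln L)/n}$. The bound follows from Lemma~\ref{lem:filter}, since $\eps'$ can be arbitrarily close to $\eps$.

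For the lower bound, consider an $\eps$-optimal anonymous linear algorithm. Let $N=\lfloor T/2\rfloor$ and $A=\sqrt n\max_{t\le T}\|R_t\|$. By Eq.~\eqref{eq:U}, $u_i=Qv_i$ for a strictly lower triangular matrix $Q$ that is indexed by rounds and does not depend on $i$. Hence
\[
u_i-\mean u=Q\zeta_i,\qquad \mean v=(I-Q)^{-1}\mean z .
\]
Let $Q'$ and $M$ be the $W\times W$ blocks of $Q$ and $(I-Q)^{-1}$. By triangularity, $M(I-Q')=I$. Noises in different rounds are independent, so discarding the noise before $W$ can only decrease variances. Thus Eq.~\eqref{eq:excess} and Lemma~\ref{lem:Kv} give, respectively,
\[
|Q'|_F\le(1+o(1))\frac{\rho\sqrt{\kappa\eps N}}{\sd},\qquad |KM|_F\le(1+o(1))\frac{(A+\sm)\sqrt N}{\rho\sm}.
\]
Let $\Pi$ be the orthogonal projection onto the range of $K$. By the Cauchy--Schwarz inequality,
\[
\tr K=\tr\big(KM(I-Q')\Pi\big)\le|KM|_F\big(\sqrt m+|Q'|_F\big)\le(1+o(1))(A+\sm)\frac{N\sqrt{\kappa\eps}}{\sm\sd}.
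\]
Therefore $A\ge(1-o(1))\sm\sd(\ln T)/(\pi\sqrt{\kappa\eps})$.
\end{proof}

\section{Solving the general problem}\label{sec:general}

\subsection{A lower bound for all distributed algorithms}

If the center of mass is held still, then the other agents, taken together, must compensate for the moves of Agent $j$. So what they hear must be correlated with what Agent $j$ hears. We bound this correlation by comparing the execution with one in which Agent $j$ cannot be heard.

We use the entropy inequality of Donsker and Varadhan \cite{DV}: for probability measures $\bbP,\bbQ$ and a $\bbP$-integrable function $f$,
\begin{equation}\label{eq:DV}
\E_{\bbP}f\le\mathrm{KL}(\bbP\,\|\,\bbQ)+\ln\E_{\bbQ}e^f .
\end{equation}

\begin{proposition}\label{prop:lower}
Fix $\eps>0$. As $N\to\infty$, every $\eps$-optimal distributed algorithm with $n\ge N$ agents satisfies
\[
A:=\sqrt n\max_{t\le2N}\|R_t\|\ge(1-o(1))\frac{\sm\sd\ln N}{\pi\sqrt\eps}.
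\]
\end{proposition}

\begin{proof}
We may assume $A<\infty$. Let $\bbP$ be the joint law of the seed and $(v(t))_{t<2N}$. We regard $u$, $z=v-\mean u\one$ and $\zeta=Pv$ as functions on this space. Unmarked expectations and norms refer to $\bbP$. Let $d_j=u_j-\mean u$, so that $\|d_j(t)\|^2\le\rho_t^2\eps$ by Eq.~\eqref{eq:excess}. The average of $u_i$ over $i\ne j$ is $u_{-j}=\mean u-d_j/(n-1)$.

\emph{Step 1: silencing one agent.}
Under $\bbP$, the law of $v(t)$ given the seed and the past is $\calN(\mean{u(t)}\one,\Sigma_t)$. Define $\bbQ_j$ by replacing this law with $\calN(u_{-j}(t)\one,\Sigma_t)$ for $t\in W$. Since $\one^\top\Sigma_t^{-1}\one=n/b_t^2$, the chain rule gives
\begin{equation}\label{eq:KL}
2\,\mathrm{KL}(\bbP\,\|\,\bbQ_j)=\sum_{t\in W}\frac{n\|d_j(t)\|^2}{(n-1)^2b_t^2}\le\frac{\kappa^2N\eps}{n\sm^2}.
\end{equation}

Under $\bbQ_j$, the vectors $z'(t)=v(t)-u_{-j}(t)\one$, for $t\in W$, have laws $\calN(0,\Sigma_t)$. They are independent of one another, of the seed, and of the history before $W$. Let $\Lambda$ be the diagonal matrix with entries $\Lambda_t=a_t^2/b_t^2$, $t\in W$, and put
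\[
\xi_j(t)=(Pz'(t))_j+\Lambda_t\mean{z'(t)}=\zeta_j(t)+\Lambda_t\Big(\mean{z(t)}+\frac{d_j(t)}{n-1}\Big).
\]
For $i\ne j$, the covariance of $\xi_j(t)$ and $z_i'(t)$ under $\bbQ_j$ is $-a_t^2/n+\Lambda_tb_t^2/n=0$. On the other hand, the recursion $v_i(t)=z_i'(t)+u_{-j}(t)$ determines $(v_i)_{i\ne j}$ from the seed, the history before $W$, and $(z_i')_{i\ne j}$. Hence, under $\bbQ_j$, the vector $\xi_j\in\bbR^W$ is independent of
\[
g_j=-K\,\frac1{n-1}\sum_{i\ne j}v_i=\frac{K\zeta_j}{n-1}-K\mean v .
\]
Under $\bbQ_j$, the coordinates of $\xi_j$ are independent centered Gaussians, with variances at most
\[
\tau^2=\max_{t\in W}\Big(\frac{a_t^2}{\kappa}+\frac{a_t^4}{nb_t^2}\Big)=\sd^2+o(1).
\]

\emph{Step 2: an upper bound on the correlation.}
For $\lambda>0$, let $f=\lambda\,g_j\cdot\xi_j-\lambda^2\tau^2|g_j|^2/2$. It is $\bbP$-integrable by Lemma~\ref{lem:Kv}, and $\E_{\bbQ_j}e^f\le1$ by Step~1. Applying Eq.~\eqref{eq:DV} and optimizing over $\lambda$ yields
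\[
\E[g_j\cdot\xi_j]\le\tau\|g_j\|\sqrt{2\,\mathrm{KL}(\bbP\,\|\,\bbQ_j)}.
\]
We have $\sum_j\zeta_j=0$, $\ \|K\zeta_j\|\le C|K|_F\le CN$, and $N\le n$. So Lemma~\ref{lem:Kv} gives
\[
\frac1n\sum_j\|g_j\|^2\le\|K\mean v\|^2+\frac{CN^2}{n^2}\le(A+C)^2\,\frac{N+1}{n}.
\]
Together with Eq.~\eqref{eq:KL}, this implies
\begin{equation}\label{eq:corr}
\frac1n\sum_j\E[g_j\cdot\xi_j]\le(1+o(1))(A+C)\,\frac Nn\cdot\frac{\sd\sqrt\eps}{\sm}.
\end{equation}

\emph{Step 3: computing the correlation.}
Since $\sum_j\zeta_j=\sum_jd_j=0$, the left side of Eq.~\eqref{eq:corr} equals
\[
\frac1n\sum_j\frac{\E[K\zeta_j\cdot\zeta_j]}{n-1}+\frac1n\sum_j\frac{\E[K\zeta_j\cdot\Lambda d_j]}{(n-1)^2}-\E\big[K\mean v\cdot\Lambda\mean z\big].
\]
The first term does not depend on the algorithm. It equals
\[
\frac1n\sum_{t\in W}K_{tt}a_t^2=(1+o(1))\frac{\sd^2N\ln N}{\pi n}.
\]
The second term has absolute value at most $CN^{3/2}/n^2\le CN/n$. In the third term, $K\mean v$ lies in a fixed subspace of dimension $m$, and the projection of $\Lambda\mean z$ onto this subspace has norm at most $C\sqrt{m/n}$. By Lemma~\ref{lem:Kv}, the third term has absolute value at most $o(1)(A+C)N/n$. Substituting into Eq.~\eqref{eq:corr} and dividing by $N/n$, we get
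\[
(1-o(1))\frac{\sd^2\ln N}{\pi}\le(A+C)\Big(\frac{\sd\sqrt\eps}{\sm}+o(1)\Big).\qedhere
\]
\end{proof}

\subsection{Adding numbers by moving}\label{sec:add}

We turn to the upper bounds. When $w=0$, the only term in Lemma~\ref{lem:filter}(b) that grows with $t$ is $S(1)\Psi_t$. The agents will estimate $\Psi_t$ and cancel this term with their commands. They hold additive shares of it. Indeed, $\rho_t\mean{Y(t)}=\mean{v(t)}-\mean{u(t)}=\mean{z(t)}$, so under any algorithm,
\begin{equation}\label{eq:shares}
\sum_iE_i(t)=n\Psi_t,\qquad\text{where }E_i(t)=\sum_{s<t}\rho_sY_i(s).
\end{equation}

We first show how the agents can add numbers modulo $1$ within $L$ rounds. There are two variants. In the \emph{labeled} variant we assume $L\ge n\ln^8L$, and in the \emph{anonymous} variant we assume $L\ge n^3\ln^8L$. In both, $L$ is large, and
\[
J=\lceil\log_2n\rceil+1,\qquad \ell=\lfloor L/(4J)\rfloor\ge cL/\ln L,\qquad \delta=1/\ln^2L .
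\]
\emph{Slot} $k$ consists of the rounds $kL,\dots,(k+1)L-1$. The command is $w_i=w_i^{\rm sig}+w_i^{\rm cor}$. The signaling part $w_i^{\rm sig}$ is zero outside the exchanges defined next. The correcting part $w_i^{\rm cor}$ is specified in Section~\ref{sec:hold}. For now, we only use that it is constant on each slot.

\paragraph{Exchanges.}
An exchange takes $2\ell$ consecutive rounds $t_0,\dots,t_0+2\ell-1$ of a slot. Agent $i$ chooses an \emph{amplitude} $p_i$ beforehand, and sets $w_i^{\rm sig}(t_0+s)=(-1)^sp_i$. It then computes
\[
o_i=\frac1{2\ell}\sum_{s<2\ell}(-1)^sv_i(t_0+s)=\mean p+e_i,\qquad\text{where } e_i=\frac1{2\ell}\sum_{s<2\ell}(-1)^s\nu_i(t_0+s).
\]
The equality follows from Eq.~\eqref{eq:hear}, because the constant $\mean{w^{\rm cor}}$ cancels.

\paragraph{Queries.}
Suppose that Agent $i$ holds a number $x_i$, and let $X=\sum_ix_i$. A \emph{query at scale $B$} consists of two exchanges. The first has amplitudes $p_i=\delta x_i/B$, results $o_i$, and errors $e_i$. In the second, the agents amplify what they heard: the amplitudes are $p_i'=\sqrt n\,o_i$, with results $o_i'$ and errors $e_i'$. Then
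\[
\frac{\sqrt nB}{\delta}\,o_i'=X+B\chi_i,\qquad\text{where }\chi_i=\frac{n\mean e+\sqrt n\,e_i'}{\delta}.
\]
The \emph{answer} $\hat X_i$ is this number, clipped to $[-B,B]$. If $|X|\le B$, then $|\hat X_i-X|\le B|\chi_i|$. Note that the errors of the first exchange enter only through their average.

\paragraph{Procedure Sum.}
The procedure starts at the beginning of a slot, with inputs $x_i\in[0,1)$.
\begin{itemize}
\item \emph{Labeled variant.} For $B=2^J,2^{J-1},\dots,4$, the agents make a query at scale $B$, and Agent $i\in\{1,\dots,n\}$ then subtracts the integer $\lfloor(\hat X_i+i-1)/n\rfloor$ from $x_i$. Each agent outputs its last answer. The slot \emph{fails} if $|\chi_i|>1/64$ for some agent in some query.
\item \emph{Anonymous variant.} The agents make one query, at scale $B=n$, and output their answers. The slot \emph{fails} if $|\chi_i|>1/(16n)$ for some agent.
\end{itemize}
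In both cases the procedure fits in the slot. Whether the slot fails depends only on $\nu$.

\begin{lemma}\label{lem:sum}
In both variants, the following hold, however the agents choose their inputs.

(a) If the slot does not fail, every output is within $1/16$ of a number congruent modulo $1$ to the sum of the inputs.

(b) Any $r$ given slots all fail with probability at most $L^{-2r}$.

(c) In every exchange, the amplitudes satisfy $\|p_i\|\le C/\ln L$ and $\|\mean p\|\le C/\sqrt n$.
\end{lemma}

\begin{proof}
(a) The anonymous case is immediate. In the labeled case, $X$ changes only by integers. We show that $|X|\le B$ before each query. This holds initially. If it holds before some query, then all answers lie in $[X-B/64,X+B/64]$. Hermite's identity states that $\sum_{i=1}^n\lfloor(y+i-1)/n\rfloor=\lfloor y\rfloor$ for real $y$. By monotonicity, the total amount subtracted lies between $\lfloor X-B/64\rfloor$ and $\lfloor X+B/64\rfloor$, even though the agents have different answers. The new sum therefore has absolute value at most $B/64+1\le B/2$. In the last query $B=4$, and the error is at most $1/16$.

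(b) Each $\chi_i$ has the form $h\cdot S\mean z+h'\cdot\zeta_i$. The sequences $h,h'$ are deterministic and supported on the rounds of the query, with $|h|^2\le n^2/(\ell\delta^2)$ and $|h'|^2\le n/(\ell\delta^2)$. Choose a query, an agent and a sign in each of the $r$ slots. There are at most $(2nJ)^r\le L^{2r}$ such choices. The supports are disjoint and $S$ has norm at most $2$, so the signed sum of the chosen variables is a centered Gaussian with variance at most
\[
\frac{Crn}{\ell\delta^2}\le\frac{Crn\ln^5L}{L}.
\]
If all $r$ slots fail, then for some choice this sum exceeds $r/64$ in the labeled variant, or $r/(16n)$ in the anonymous one. By the respective assumption on $L$, each such event has probability at most $\exp(-cr\ln^3L)$. A union bound gives (b).

(c) In the labeled variant, a query changes $x_i$ by at most $B/n+1$. The scales sum to less than $8n$, so $|x_i|\le J+8$ always holds. Moreover, $|X|\le B$ at each query unless the slot fails. Both facts also hold in the anonymous variant. By (b), $\|X/B\|\le1+n(J+8)/L\le2$.

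In the first exchange of a query, $|p_i|\le\delta(J+8)\le C/\ln L$ and $\|\mean p\|\le2\delta/n$. In the second, $p_i'=\delta X/(\sqrt nB)+\sqrt n\,e_i$. We have $\|e_i\|\le C/\sqrt\ell$ and $\|\mean e\|\le C/\sqrt{n\ell}$. Hence
\[
\|p_i'\|\le2\delta+C\sqrt{n/\ell},\qquad \|\mean{p'}\|\le2\delta/\sqrt n+C/\sqrt\ell .
\]
Since $\ell\ge cn\ln^7L$, this proves (c).
\end{proof}

\subsection{Tracking the accumulated noise}\label{sec:track}

Let $F_k=\sqrt{n/L}\,\Psi_{kL}$ for $k\ge0$, and $F_k=0$ for $k<0$. The increments of $F$ are independent centered Gaussians with variance at most $C$. Our next goal is to estimate $F_k$ with an error that does not grow with $k$.

\paragraph{Readings.}
A nonzero integer has \emph{level} $j$ if it is an odd multiple of $2^j$. In a slot $k\ge1$ of level $j$, the agents run Procedure Sum, where $x_i$ is the fractional part of $2^{-j}E_i(kL)/\sqrt{nL}$. The \emph{reading} $\phi_{i,k}$ is $2^j$ times the output of Agent $i$. By Eq.~\eqref{eq:shares} and Lemma~\ref{lem:sum}(a), if the slot does not fail, then $\phi_{i,k}+2^j\mathbb Z$ contains a point within $2^j/16$ of $F_k$. For $k<0$ we set $\phi_{i,k}=0$, and say that slot $k$ does not fail. Nothing is sent in slot $0$.

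\paragraph{Estimates.}
At the end of slot $k\ge1$, let $\mathcal K_j$ consist of the $2j+1$ largest integers of level $j$ that are at most $k$. Agent $i$ sets $y=0$. For $j=\lfloor\log_2k\rfloor,\dots,1,0$, it does the following.
\begin{enumerate}
\item For each $k'\in\mathcal K_j$, select the point of $\phi_{i,k'}+2^j\mathbb Z$ nearest to $y$, breaking ties downwards.
\item Replace $y$ by the median of the $2j+1$ selected points.
\end{enumerate}
The final value of $y$ is the estimate $\hat F_{i,k}$. We set $\hat F_{i,k}=0$ for $k\le0$.

\begin{lemma}\label{lem:track}
For all $i$ and $k$, we have $\|\hat F_{i,k}-F_k\|\le C$.
\end{lemma}

\begin{proof}
Fix $k\ge1$. Call a level $j\ge0$ \emph{good} if at most $j$ slots of $\mathcal K_j$ fail, and $|F_k-F_{k'}|\le2^j/16$ for all $k'\in\mathcal K_j$. For such $k'$ we have $k-k'\le(2j+1)2^{j+1}$. By Lemma~\ref{lem:sum}(b) and the Gaussian tail bound, level $j$ is bad with probability
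\[
q_j\le2^{2j+1}L^{-2(j+1)}+2(2j+1)\exp\Big(-\frac{c\,2^j}{2j+1}\Big).
\]
Thus $\sum_j4^jq_j\le C$.

Suppose that $|y-F_k|\le2^j/4$ before a good level $j$ is processed. For at least $j+1$ slots $k'\in\mathcal K_j$, the set $\phi_{i,k'}+2^j\mathbb Z$ has a point within $2^j/8$ of $F_k$. This point is within $\frac38 2^j$ of $y$, so it is the one selected. The median is then within $2^j/8=2^{j-1}/4$ of $F_k$, which is the hypothesis for the next level.

For $j>\log_2k$, all elements of $\mathcal K_j$ are negative, and processing level $j$ would leave $y=0$ unchanged. We may therefore imagine that the loop starts at a level $j_1>\log_2k$ with $|F_k|\le2^{j_1}/16$. The hypothesis holds there, and all levels from $j_1$ upwards are good.

If no level is bad, the final error is at most $1/8$. Otherwise, let $j$ be the highest bad level. The error before level $j$ is at most $2^j/4$, and each level $j'\le j$ changes $y$ by at most $2^{j'-1}$. So the final error is at most $2^{j+1}$. Altogether, $\|\hat F_{i,k}-F_k\|^2\le1+\sum_j4^{j+1}q_j\le C$.
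\end{proof}

\subsection{Hold-the-center}\label{sec:hold}

We can now state the complete algorithm.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm Hold-the-center} (Agent $i$, parameter $L$).
Follow the rule \eqref{eq:alg}, moving according to Eq.~\eqref{eq:move}, with $w_i=w_i^{\rm sig}+w_i^{\rm cor}$. In slot $0$, set $w_i=0$. In each slot $k\ge1$:
\begin{enumerate}
\item Throughout the slot, set $w_i^{\rm cor}=-S(1)\,(\hat F_{i,k-1}-\hat F_{i,k-2})/\sqrt{nL}$.
\item Use $w_i^{\rm sig}$ to run Procedure Sum and obtain the reading $\phi_{i,k}$.
\item At the end of the slot, compute $\hat F_{i,k}$.
\end{enumerate}
\end{minipage}}
\end{center}

Every command depends only on what the agent heard in earlier rounds. By Lemma~\ref{lem:reduce}, this is a deterministic distributed algorithm. It is anonymous when Procedure Sum is.

\begin{proposition}\label{prop:upper}
Fix $0<\eps'<\eps$ and let $L$ be large. Assume $L\ge n\ln^8L$ in the labeled variant, or $L\ge n^3\ln^8L$ in the anonymous variant. Then Hold-the-center is $\eps$-optimal, and for every $t$,
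\[
\|R_t\|\le\frac{\sm\sd\ln L}{\pi\sqrt{\kappa\eps'n}}+C\sqrt{\frac{\ln L}{n}} .
\]
\end{proposition}

\begin{proof}
We bound the quantities in Lemma~\ref{lem:filter}, starting with the signals. The partial sum $r_i(t)=\sum_{s\le t}w_i^{\rm sig}(s)$ is either zero or the amplitude of the current exchange, according to a fixed schedule that is common to all agents. We have $Gw_i^{\rm sig}=(1-x)G\,r_i$. So Claim~\ref{cl:filter}(a) and Lemma~\ref{lem:sum}(c) give
\[
\|(Gw_i^{\rm sig})(t)\|\le\frac C{\ln L},\qquad \|\mean{w^{\rm sig}(t)}\|+\Big\|\sum_{s<t}\mean{w^{\rm sig}(s)}\Big\|\le\frac C{\sqrt n}.
\]

Next, Lemma~\ref{lem:track} gives $\|w_i^{\rm cor}(t)\|\le CS(1)/\sqrt{nL}\le C/\sqrt n$. Since $|G|_1=1/S(1)$, we also get $\|(Gw_i^{\rm cor})(t)\|\le C/\sqrt{nL}$. The algorithm is therefore $\eps$-optimal, by Lemma~\ref{lem:filter}(a).

Finally, let $t$ lie in slot $k$. The corrections telescope, so that
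\[
\sum_{s<t}w_i^{\rm cor}(s)=-S(1)\sqrt{L/n}\;\tilde F_i,
\]
where $\tilde F_i$ is a convex combination of $\hat F_{i,k-2}$ and $\hat F_{i,k-1}$ with deterministic weights. The variable $\sqrt{n/L}\,\Psi_t$ differs from each of $F_{k-2}$ and $F_{k-1}$ by a variable of norm at most $C$. By Lemma~\ref{lem:track} and Claim~\ref{cl:filter}(b),
\[
\Big\|S(1)\Psi_t+\sum_{s<t}\mean{w^{\rm cor}(s)}\Big\|\le CS(1)\sqrt{\frac Ln}\le\frac C{\eta\sqrt n}\le C\sqrt{\frac{\ln L}{n}} .
\]
Lemma~\ref{lem:filter}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $\eps'=\eps/2$ and $L=\max(L_0,n^4)$, where $L_0$ is a sufficiently large constant integer. Then $L\ge n^3L^{1/4}\ge n^3\ln^8L$ and $\ln L\le C\ln n$. Apply Proposition~\ref{prop:upper} to the anonymous variant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower} with $N=\lfloor\min(n,T)/2\rfloor$. If $T\le n$, the upper bound follows from Theorem~\ref{thm:linear}. If $T>n$, take $L=\lceil n\ln^9n\rceil$. For large $n$ we have $L\ge n\ln^8L$, and $\ln L=(1+o(1))\ln n$. Proposition~\ref{prop:upper}, applied to the labeled variant, gives the upper bound with $\eps'$ in place of $\eps$. Since $\eps'<\eps$ is arbitrary, the theorem follows.
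\end{proof}

\section{Discussion and Future Work}

Korman and Vacus showed that sharing measurements does not improve cohesion. Our results show that it does little for the center of mass either, once any fixed slack in cohesion is allowed. It saves an additive term of order $(\ln^2n)/n$ that does not grow with time, while the unavoidable term in Eq.~\eqref{eq:com} is $t\sd^2/n$.

We have kept $\eps$ fixed. It would be interesting to describe the transition to the linear overhead of Theorem~\ref{thm:exact} when $\eps$ shrinks with $n$ or $T$. We also do not know whether deterministic anonymous algorithms attain the constant of Theorem~\ref{thm:main} when $T=\infty$. Taking $L=\lceil n^3\ln^9n\rceil$ in Proposition~\ref{prop:upper} shows that they lose a factor of at most $9+o(1)$.

Our algorithms are nearly optimal for the expected absolute stretch as well as for its mean square. Proposition~\ref{prop:lower}, however, uses the mean square in Eq.~\eqref{eq:KL}. A constraint on the absolute stretch alone makes rare large moves cheaper, and we leave open whether nonlinear algorithms can exploit this.

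Finally, Hold-the-center assumes that the agents know $n$ and the noise levels, share a round counter, and have unlimited memory. For biological applications, a natural next question is how small the overhead can be with a bounded amount of memory.

\appendix

\section{Proofs of the technical claims}\label{app}

\begin{proof}[Proof of Claim~\ref{cl:innov}]
(a) Under $\W$, all variables are jointly Gaussian and centered. We show by induction that $\tb^\star(t)$ has covariance $\kappa\alpha_tP$ and is independent of $(Y^\star(s))_{s<t}$. This holds for $t=0$. Assume it holds for $t$. Then $Y^\star(t)$ is independent of the earlier measurements, and has covariance $\kappa\alpha_tP+\sm^2I=\Sigma_t/\rho_t^2$. The vector
\[
V=\tb^\star(t)-\kappa\rho_tPY^\star(t)
\]
is also independent of the earlier measurements. Moreover,
\[
\Cov(V,Y^\star(t))=\kappa\big(\alpha_t-\rho_t(\kappa\alpha_t+\sm^2)\big)P=0,\qquad
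\Cov(V)=\Cov(V,\tb^\star(t))=\kappa\alpha_t(1-\kappa\rho_t)P .
\]
Hence $\tb^\star(t+1)=V-\kappa PN_d(t)$ is independent of $(Y^\star(s))_{s\le t}$. Its covariance is $\kappa(\alpha_t(1-\kappa\rho_t)+\kappa\sd^2)P=\kappa\alpha_{t+1}P$. This completes the induction, and (a) follows because $P_{ii}=1/\kappa$.

(b) Recall that $1<\kappa\le2$. The map $\alpha\mapsto\sm^2\alpha/(\kappa\alpha+\sm^2)+\kappa\sd^2$ sends $[0,\infty)$ into $[\sd^2,\sm^2+2\sd^2]$. On this interval its derivative lies between $0$ and $\sm^4/(\sm^2+\sd^2)^2<1$. So $\alpha_t$ converges geometrically to the fixed point $\alpha$, uniformly in $n$. The numbers $\rho_t,a_t,b_t$ are positive smooth functions of $(\alpha_t,\kappa)$, which ranges over a compact subset of $(0,\infty)\times[1,2]$. Finally, the fixed point equation is equivalent to $\alpha^2/(\kappa\alpha+\sm^2)=\sd^2$, and its left side is $\lim_ta_t^2$.
\end{proof}

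\begin{proof}[Proof of Claim~\ref{cl:filter}]
Let $\lambda=1-1/L$ and $q(x)=\sqrt{1-\lambda x}$, with the principal branch. Then $1/q(x)=\sum_k\gamma_k\lambda^kx^k$, where $\gamma_k=4^{-k}\binom{2k}{k}$. The $\gamma_k$ decrease from $\gamma_0=1$, and $\gamma_k^2\le1/(\pi k)$ by Wallis' inequality. Therefore,
\begin{equation}\label{eq:wallis}
\sum_{k\ge1}\gamma_k^2\lambda^{2k}\le\frac1\pi\ln\frac1{1-\lambda^2}\le\frac{\ln L}{\pi}.
\end{equation}
The coefficients $G_0=1$ and $G_k=\eta\gamma_k\lambda^k$, $k\ge1$, are positive and decrease to zero. This proves (a).

On the closed unit disc, both $q$ and $1/q$ have positive real part. Hence $|G|\ge\max\{1-\eta,\eta/|q|\}$ there. So $S$ and $D$ are analytic in a neighborhood of the disc, and $|S|\le\min\{2,|q|/\eta\}$ on it. Since $q(1)=1/\sqrt L$ and $G(1)\ge1$, part (b) follows from Parseval's identity.

For (c), we have on the disc
\[
|S(x)-S(1)|=\eta\,|S(x)|\,S(1)\,\frac{|q(x)-q(1)|}{|q(x)|\,q(1)}\le\frac{|q(x)-q(1)|}{\eta}=\frac{\lambda|1-x|}{\eta|q(x)+q(1)|}\le\frac{|1-x|}{\eta|q(x)|}.
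\]
Thus $|D|\le1/(\eta|q|)$ on the unit circle. Parseval's identity and Eq.~\eqref{eq:wallis} give the bound on $|D|_2$. Also, $|q(e^{\mathrm i\varphi})|^4\ge4\lambda\sin^2(\varphi/2)$, so the average of $1/|q|$ over the circle is at most $C$. Every coefficient of $D$ therefore has absolute value at most $C/\eta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:K}]
Let $\nabla$ be the $N\times(N+1)$ matrix that maps $x$ to its vector of consecutive differences. The matrix $\nabla\nabla^\top$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it. It has orthonormal eigenvectors $h_1,\dots,h_N$ with eigenvalues $\mu_k^2$, where
\[
\mu_k=2\sin\frac{\pi k}{2(N+1)}\le\frac{\pi k}{N}.
\]
Let $K=\sum_{k\le m}\frac N{\pi k}h_kh_k^\top$. Then $\tr K=\frac N\pi\sum_{k\le m}\frac1k=(1+o(1))N(\ln N)/\pi$, and $|K|_F^2\le N^2/6$. The vectors $\nabla^\top h_k/\mu_k$ are orthonormal, so Bessel's inequality gives
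\[
|K\nabla x|^2\le\sum_{k\le m}\mu_k^{-2}\big(\nabla^\top h_k\cdot x\big)^2\le|x|^2.\qedhere
\]
\end{proof}

\end{document}
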